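# Random state merging learns the universal automaton

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular language can be identified in the limit by merging the states of a nondeterministic automaton in any order, but the resulting automaton depends on the order. We determine the result when each merge is drawn at random from the consistent ones. For every regular language, given $m$ random positive examples and enough negative ones, the result is the universal automaton, which is the largest possible output. The probability that the merges lead to anything else is exponentially small in $m$. The limit is the same for every heuristic that favors some merges over others by a factor of at most $m^{\varepsilon}$, where $\varepsilon>0$ depends on the language.

*Keywords:* Grammatical inference; State merging; Universal automaton; Random processes

## 1. Introduction

State merging is the classical way of inferring a regular language from labeled words. One builds an automaton that accepts just the positive examples, and identifies states for as long as no negative example becomes accepted. Algorithms differ mainly in the order in which merges are tried. *RPNI* [13] fixes the order in advance, *EDSM* [9] reads it from the data, and the automata teams of [8] combine several arbitrary orders. These algorithms output deterministic automata, and on convergence they return the minimal one.

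The situation changes for nondeterministic automata. García, Vázquez de Parga, Álvarez and Ruiz [6] proved that their *OIL* algorithm identifies every regular language whatever the order of the merges. Their proof embeds the hypotheses in the *universal automaton* of the language [2,12]. Only the language of the limit is independent of the order: in their experiment, five random runs gave three different automata. They therefore suggest making several runs and selecting an output, for instance by its size. Implementations were evaluated experimentally in [7]. We know of no theorem on the distribution of the output.

Here we ask which automaton random merging produces. We show that, if every merge is chosen uniformly among the consistent ones, the output on a large random sample is almost always the universal automaton itself, with all its states and transitions (Theorem 12). Thus the automaton, and not only its language, becomes independent of the random choices. It may be doubly exponentially larger than a minimal automaton, and selecting the best of exponentially many runs does not help.

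We also prove the following results.

- The conclusion holds for any adaptive heuristic whose preferences among merges are bounded by a small power of the sample size. The preference needed to reach the minimal deterministic automaton is of linear order, unless the language is zero-reversible.
- If the examples come from an arbitrary subset of the language, the output language still has a deterministic limit, which we describe.
- If the negative sample stays fixed and the positive sample grows, then under a mild condition the output accepts every word except the negative examples.

In a random sample each occurrence of a word counts as an example. For samples without repetitions we prove the same theorem under a growth condition, and we show that some condition is needed. The implementation illustrated in [6] draws an order of the *states*, rather than drawing each merge. We show that it behaves differently, and that it cannot concentrate on an automaton with fewer states either.

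The embedding in the universal automaton is taken from [6]. Our probabilistic argument adapts two familiar ideas: sparse random graphs contain many isolated trees [4], and a constrained random process can be studied through its unconstrained proposals [5]. We combine them with the observation that every transition of the universal automaton is forced by a finite tree.

Section 2 fixes the notation. Section 3 introduces these trees, which we call patterns. Section 4 describes the random algorithms and determines their limits, and Section 5 contains the conclusions.

## 2. Definitions and notations

### 2.1. Languages and automata

Let $A$ be a finite alphabet and $\lambda$ the empty word. For $K\subseteq A^*$ we write $\overline K=A^*-K$. The *residual* of $K$ by a word $u$ is $u^{-1}K=\{v:uv\in K\}$.

An *automaton* is a tuple $\mathcal A=(Q,A,\delta,I,F)$ with $Q$ finite, $\delta\subseteq Q\times A\times Q$ and $I,F\subseteq Q$. Its language is $L(\mathcal A)$. The *left language* $L_q$ of a state $q$ consists of the labels of the paths from $I$ to $q$. Its *right language* $R_q$ consists of the labels of the paths from $q$ to $F$. The automaton is *trim* if all these languages are nonempty. We regard the states of $I$ and $F$ as bearing initial and final *marks*. The *elements* of $\mathcal A$ are its transitions and its marks.

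A *subautomaton* is obtained by deleting states and elements. A *homomorphism* is a map between state sets that preserves labeled transitions and both kinds of marks. If $\mathcal A$ has a homomorphism into $\mathcal B$, then $L(\mathcal A)\subseteq L(\mathcal B)$.

The automaton $merge(\mathcal A,p,q)$ is obtained by deleting $q$ and transferring its transitions and marks to $p$. A *quotient* of $\mathcal A$ is the result of a sequence of merges. Suppose that $L(\mathcal A)\subseteq K$. An ordered pair $(p,q)$ of distinct states is *admissible* for $K$ if $L(merge(\mathcal A,p,q))\subseteq K$. If there is no admissible pair, $\mathcal A$ is *irreducible in* $K$.

Let $K$ be a nonempty regular language. The states of its *universal automaton* $\mathcal U_K$ are the nonempty languages of the form $u_1^{-1}K\cap\dots\cap u_r^{-1}K$ with $r\ge1$. Its elements are given by the following conditions:

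- $q$ is initial if $q\subseteq K$;
- $q$ is final if $\lambda\in q$;
- $(p,a,q)$ is a transition if $q\subseteq a^{-1}p$.

This is the usual universal automaton without its useless states, of which there are at most two.

**Theorem 1** ([2,12]). *The automaton $\mathcal U_K$ is finite, trim, and accepts $K$. Moreover:*

1. *Every state $q$ satisfies $R_q=q$ and $L_q=\{u:q\subseteq u^{-1}K\}$.*
2. *Every trim automaton that accepts a subset of $K$ has a homomorphism into $\mathcal U_K$.*

### 2.2. Grammatical inference

A (positive) *sample* is a finite list $D=(x_1,\dots,x_m)$ of words, called its *entries*. Repetitions are allowed. The *chain* of a word $x$ is a path with $|x|+1$ states that spells $x$, whose first state is initial and whose last state is final. The *maximal automaton* $MA(D)$ is the disjoint union of one chain for each entry. Its number of states is denoted by $\|D\|$.

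A *source* for a nonempty set $S\subseteq A^*$ is a sequence $x_1,x_2,\dots$ of words of $S$ whose samples $D_m=(x_1,\dots,x_m)$ have two properties: $\|D_m\|=O(m)$, and each fixed word of $S$ occurs $\Omega(m)$ times in $D_m$. By the strong law of large numbers, independent draws from any distribution with support $S$ and finite expected length almost surely form a source. From now on the sample is fixed, and probabilities refer only to the choice of merges.

A *complete presentation* of $L$ is a sequence of finite blocks of labeled words in which every word of $A^*$ eventually appears. The OIL algorithm [6] begins by merging states of the maximal automaton of the first positive block until the result is irreducible in $\overline{D_-}$, where $D_-$ is the set of negative words known so far. It treats each later block as follows.

- If the block is consistent with the hypothesis, nothing changes.
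- If the only errors are rejected positive words, their chains are added and merging is resumed.
- If a negative word is accepted, the algorithm restarts from the first block, using all the negative words seen so far.

## 3. Patterns

In this section we construct a finite family of trees that determines the language of an irreducible automaton and, in the main case, the automaton itself. Throughout, $K$ is regular and $\emptyset\ne S\subseteq K$.

**Definition 2.** A word *covers* an element of an automaton if some accepting path for the word uses that element. The set $S$ *covers* an automaton if each element is covered by a word of $S$. We denote by $\mathcal J_K(S)$ the subautomaton of $\mathcal U_K$ formed by all accepting paths for all words of $S$.

Covering is a weak form of structural completeness [3], since one word may use several paths. As $\mathcal U_K$ is trim, $\mathcal J_K(K)=\mathcal U_K$. The next statement is essentially Proposition 4 of [6].

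**Proposition 3.** *Let $D$ be a sample with entries in $S$, and let $\mathcal B$ be a quotient of $MA(D)$ that is irreducible in $K$. Then $\mathcal B$ is isomorphic to a subautomaton of $\mathcal J_K(S)$.*

**Proof.** As $\mathcal B$ is trim, it has a homomorphism $\varphi$ into $\mathcal U_K$. If $\varphi(p)=\varphi(q)$ with $p\ne q$, then $\varphi$ factors through $merge(\mathcal B,p,q)$, so $(p,q)$ is admissible. Hence $\varphi$ is injective. Every element of $\mathcal B$ lies on an accepting path for an entry, and so does its image. $\square$

**Example 4.** Let $K=a^2a^*$, as in [6]. The states of $\mathcal U_K$ are $1=a^2a^*$, $2=aa^*$ and $3=a^*$. State 1 is initial, state 3 is final, and all transitions except $(1,a,3)$ are present. The word $a^4$ covers every element except $(3,a,1)$. The word $a^5$ covers all of them.

**Definition 5.** A *segment* is an automaton that consists of one simple directed path, possibly of length zero. Its first state may be initial, its last state may be final, and it has no other marks.

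A *pattern of order* $k$ consists of an automaton $\mathcal P$, a homomorphism $\psi:\mathcal P\to\mathcal U_K$, and segments $\sigma_1,\dots,\sigma_k$ whose union is $\mathcal P$. For each $s\ge2$, the segment $\sigma_s$ must share exactly one state, denoted by $z_s$, with $\sigma_1\cup\dots\cup\sigma_{s-1}$.

A word $x$ *carries* $\sigma_s$ if there are homomorphisms $\iota$ from $\sigma_s$ to the chain of $x$, and $\chi$ from that chain to $\mathcal U_K$, such that $\chi\circ\iota$ agrees with $\psi$ on $\sigma_s$. Such a map $\iota$ is necessarily injective.

The pattern *occurs* in an automaton $\mathcal B$ if $\mathcal P$ has a homomorphism into $\mathcal B$.

A pattern that occurs in an automaton also occurs in all its quotients.

Suppose that $\mathcal P$ has at least one element and a homomorphism $\psi$ into $\mathcal U_K$, and that its underlying undirected multigraph is a tree. Then $\mathcal P$ is a pattern with one segment for each element: list the transitions so that each initial part of the list is connected, and then list the marks. We call such a pattern *elementary*. A word carries one of its segments exactly when it covers the image of the corresponding element.

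**Proposition 6.** *For every element $e$ of $\mathcal U_K$ there is an elementary pattern $\mathcal P_e$ such that every subautomaton of $\mathcal U_K$ in which $\mathcal P_e$ occurs contains $e$.*

**Proof.** For each state $q$, choose a finite nonempty set $E_q$ such that $q=\bigcap_{u\in E_q}u^{-1}K$. Choose also a finite nonempty set $G_q\subseteq q$ that meets $q-q'$ for every state $q'$ with $q\not\subseteq q'$. By Theorem 1, $E_q\subseteq L_q$ and $G_q\subseteq R_q$. Furthermore, for every state $q'$,

$$E_q\subseteq L_{q'}\ \text{ and }\ G_q\subseteq R_{q'}\quad\Longrightarrow\quad q'=q. \tag{1}$$

Indeed, the first inclusion gives $q'\subseteq q$, and the second gives $q\subseteq q'$.

Start with a segment that is a copy of $e$. If $e$ is a transition, the copy has two distinct states, even when $e$ is a loop. Let $z$ be a state of the copy, corresponding to the state $q$ of $\mathcal U_K$. For each $u\in E_q$, attach a new path labeled $u$ from an initial state to $z$. For each $v\in G_q$, attach a new path labeled $v$ from $z$ to a final state. For the empty word, this just means marking $z$.

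Doing this for every state of the copy gives a tree $\mathcal P_e$. It maps into $\mathcal U_K$ because $E_q\subseteq L_q$ and $G_q\subseteq R_q$. By (1), every homomorphism from $\mathcal P_e$ into $\mathcal U_K$ sends each $z$ to the corresponding $q$. It therefore sends the copy of $e$ to $e$. $\square$

**Example 7.** In Example 4, the transition $(3,a,1)$ is forced by a pattern of order three: a single transition from a final state to an initial state. This pattern can be assembled from three chains for $a^5$. Merge the last state of the first chain with the state reached by $a^2$ in the second. Then merge the first state of the third chain with the state reached by $a^3$ in the second. Both merges are admissible. However merging continues, the irreducible result contains $(3,a,1)$.

**Theorem 8.** *There is a finite family $\mathcal F$ of elementary patterns, with images in $\mathcal J_K(S)$, that has the following property. If $\mathcal B$ is as in Proposition 3 and every pattern of $\mathcal F$ occurs in $\mathcal B$, then:*

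1. *$L(\mathcal B)=L(\mathcal J_K(S))$;*
2. *if $S$ covers $\mathcal U_K$, then $\mathcal B$ is isomorphic to $\mathcal U_K$.*

**Proof.** By Proposition 3 we may regard $\mathcal B$ as a subautomaton of $\mathcal J=\mathcal J_K(S)$. If $S$ covers $\mathcal U_K$, take the patterns $\mathcal P_e$ of Proposition 6. Then $\mathcal B$ contains every element of $\mathcal U_K$, and both claims follow.

Otherwise, for each subautomaton $\mathcal B'$ of $\mathcal J$ with $L(\mathcal B')\neq L(\mathcal J)$, choose a word of $L(\mathcal J)-L(\mathcal B')$. Its chain, mapped onto an accepting path in $\mathcal J$, is an elementary pattern that does not occur in $\mathcal B'$. These finitely many patterns form the required family. $\square$

## 4. A family of random state-merging algorithms

Algorithm 1 chooses each merge at random. It allows a heuristic to express preferences by means of weights.

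> **Algorithm 1** Random merging
>
> **Require:** A sample $D$, a regular *control language* $K$ containing its entries, and a number $\Gamma\ge1$.
> **Ensure:** A quotient of $MA(D)$ that is irreducible in $K$.
>
> 1. $\mathcal A:=MA(D)$.
> 2. **while** $\mathcal A$ has a pair that is admissible for $K$ **do**
> 3. &emsp;Give each admissible pair a weight in $[1,\Gamma]$.
> 4. &emsp;Draw an admissible pair $(p,q)$ with probability proportional to its weight.
> 5. &emsp;$\mathcal A:=merge(\mathcal A,p,q)$.
> 6. **end while**
> 7. **Return** $\mathcal A$.

A method of assigning the weights is a *rule of bias* $\Gamma$. It may depend arbitrarily on the sample, the previous merges and even the target language. The *uniform rule* is the case $\Gamma=1$.

For $K=\overline{D_-}$, Algorithm 1 implements the first step of OIL. Taking $K$ to be the target language $L$ amounts to having enough negative examples, since a finite set of them refutes every quotient of $MA(D)$ that accepts a word outside $L$. Proposition 13 below shows that this case also describes the limit of OIL.

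### 4.1. Formation of patterns

Early in a run, many chains still lie in small components, where merges are unaffected by the rest of the automaton. We show that patterns are assembled there.

**Proposition 9.** *Let $\mathcal P$ be a pattern of order $k$, let $h,\ell$ be positive integers, and put $M=\|D\|$. Suppose that each segment of $\mathcal P$ is carried by at least $3kh$ entries of length less than $\ell$. Then, for every rule of bias $\Gamma$, the probability that $\mathcal P$ does not occur in the output is at most*

$$\exp\left(-\frac h3\left(\frac{h}{11\,\Gamma\ell M}\right)^{k-1}\right).$$

**Proof.** *Clocks.* Give every ordered pair of distinct states of $MA(D)$ two Poisson clocks, all independent: a *main* clock of rate 1 and an *auxiliary* clock of rate $\Gamma-1$. A ring is ignored unless both states are still present and the pair is admissible. In that case let $\omega$ be the weight of the pair. A main ring causes the merge, and an auxiliary ring causes it with probability $(\omega-1)/(\Gamma-1)$. Each admissible pair is then merged at a rate equal to its weight, so the sequence of merges has the same distribution as in Algorithm 1.

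Put $\tau=1/(2\Gamma\ell M)$, and call a clock *early* if it rings in $[0,\tau]$. These events are independent for different clocks, and they do not depend on the rule.

*Isolated tuples.* Choose pairwise disjoint sets $J_1,\dots,J_k$ of $3h$ chains each, so that the words of the chains in $J_s$ carry $\sigma_s$ and have length less than $\ell$. The hypothesis allows us to do this greedily. For each $c\in J_s$, fix maps $\iota_c$ and $\chi_c$ as in Definition 5. For $s\ge2$, let $f(s)<s$ be the least index such that $z_s$ belongs to $\sigma_{f(s)}$.

Given $(c_1,\dots,c_k)\in J_1\times\dots\times J_k$, its $s$-th *link*, for $2\le s\le k$, is the main clock of the pair

$$\bigl(\iota_{c_{f(s)}}(z_s),\ \iota_{c_s}(z_s)\bigr).$$

The tuple is *isolated* if all its links are early and no other clock involving a state of its chains is early.

We claim that, if an isolated tuple exists, then $\mathcal P$ occurs in the output. The second components of the links are distinct, as they lie in different chains. No first component is also a second component, since that would give $z_s=z_{f(s)}$, contrary to the minimality of $f(s)$. Thus both states of each link are present when it first rings.

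Until time $\tau$, the chains of the tuple remain disconnected from the rest of the automaton, which accepts a subset of $K$. The maps $\chi_{c_1},\dots,\chi_{c_k}$ send both states of the $s$-th link to $\psi(z_s)$. Hence, after merging along any set of links, the union of these chains still maps into $\mathcal U_K$. All these merges are therefore admissible, and all have been made by time $\tau$.

A state of $\mathcal P$ that lies in several segments equals $z_s$ for each such segment $\sigma_s$ except the first. So at time $\tau$ the maps $\iota_{c_s}$ fit together into a homomorphism from $\mathcal P$ to the current automaton. The output is a quotient of that automaton, which proves the claim.

*Finding an isolated tuple.* We make up to $h$ trials, in which clocks are inspected to see whether they are early. Some chains are declared *spent*, and initially none is. Between trials we maintain two conditions:

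- (a) every inspected clock involves a spent chain;
- (b) every clock found to be early involves only spent chains.

A trial begins by choosing an unspent $c_1\in J_1$. For $s=2,\dots,k$, go through the unspent chains of $J_s$, inspecting for each the clock that would be the $s$-th link. Stop at the first early one, which determines $c_s$. If there is none, the trial fails. Once $c_1,\dots,c_k$ have been found, inspect one at a time the uninspected clocks that involve them. The trial fails at the first early one, and succeeds if there is none. By (b), a successful trial gives an isolated tuple.

After a failed trial, declare spent the chosen chains, together with the chains involved in the early clock that caused the failure, if there was one. This preserves (a) and (b), and spends at most two chains of each $J_s$. Every trial therefore starts with at least $h$ unspent chains in each $J_s$.

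The candidates for the $s$-th link were not inspected in an earlier trial, by (a). Nor were they inspected earlier in the same trial, because the sets $J_i$ are disjoint. As $h\tau\le1$, the search for $c_s$ succeeds with conditional probability at least $1-e^{-h\tau}\ge h\tau/2$.

The chosen chains have at most $k\ell$ states, so the clocks involving them have total rate at most $2k\ell M\Gamma=k/\tau$. The last stage thus succeeds with conditional probability at least $e^{-k}$. Since $4e<11$, each trial succeeds, whatever happened before, with probability at least

$$e^{-k}\left(\frac{h}{4\Gamma\ell M}\right)^{k-1}\ \ge\ \theta:=\frac13\left(\frac{h}{11\,\Gamma\ell M}\right)^{k-1}.$$

All $h$ trials fail with probability at most $(1-\theta)^h\le e^{-h\theta}$. $\square$

**Corollary 10.** *Let $D_m$ come from a source for $S\subseteq K$, and let $\mathcal P$ be a pattern of order $k$ each of whose segments is carried by a word of $S$. There is $c>0$ such that, for all large $m$ and every rule of bias $\Gamma$, the pattern occurs in the output with probability at least $1-\exp(-cm/\Gamma^{k-1})$.*

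**Proof.** Fix a word of $S$ carrying each segment. Proposition 9 applies with $\ell$ constant, $h=\Omega(m)$ and $M=O(m)$. $\square$

### 4.2. Convergence to the universal automaton

**Theorem 11.** *Let $K$ be regular and let $D_m$ come from a source for $S\subseteq K$. There are positive constants $c,C,k$, with $k$ depending only on $K$ and $S$, such that the following holds for all large $m$ and every rule of bias $\Gamma$. With probability at least $1-C\exp(-cm/\Gamma^{k})$, the output $\mathcal B$ of Algorithm 1 satisfies:*

1. *$L(\mathcal B)=L(\mathcal J_K(S))$;*
2. *if $S$ covers $\mathcal U_K$, then $\mathcal B$ is isomorphic to $\mathcal U_K$.*

**Proof.** Take the family $\mathcal F$ of Theorem 8, and let $k\ge1$ bound the orders of its patterns. They are elementary and their images lie in $\mathcal J_K(S)$, so each segment is carried by a word of $S$. Apply Corollary 10 to each pattern and add the failure probabilities. $\square$

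Taking $S=K=L$ gives the main result.

**Theorem 12.** *Let $L$ be a nonempty regular language, let $D_m$ come from a source for $L$, and let the control language be $L$. The uniform rule outputs $\mathcal U_L$, up to isomorphism, with probability $1-e^{-\Omega(m)}$. Moreover, there is $\varepsilon>0$, depending only on $L$, such that every rule of bias $m^{\varepsilon}$ outputs $\mathcal U_L$ with probability $1-e^{-\Omega(\sqrt m)}$.*

**Proof.** The language $L$ covers $\mathcal U_L$. Apply Theorem 11, and take $\varepsilon=1/(2k)$. $\square$

By Proposition 3, every possible output is a subautomaton of $\mathcal U_L$, so random merging selects the largest one. Lombardy [11] proved that Dedekind's numbers are a tight bound on the size of the universal automaton in terms of the size of a smallest nondeterministic automaton. Thus a language accepted by an $n$-state automaton may be learned with at least $2^{\binom n{\lfloor n/2\rfloor}}-2$ states. Repeating the algorithm does not avoid this. For some $c'>0$, all of $e^{c'm}$ runs of the uniform rule return $\mathcal U_L$, with probability tending to one.

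We now return to OIL, where negative examples arrive gradually. A pair that is not admissible never becomes admissible later in the run. The uniform rule can therefore be implemented by scanning a uniformly random list of all ordered pairs once, and merging each pair that is still present and admissible. In [6] the random enumeration is kept after a restart, and we keep this list in the same way.

**Proposition 13.** *Let OIL read a complete presentation of $L$ with first positive block $D$, and let it process that block by scanning a fixed list of pairs. Suppose that scanning the list with control language $L$ gives an automaton $\mathcal B$ that accepts $L$. Then the hypotheses of OIL converge to $\mathcal B$.*

**Proof.** For each merge refused in the scan controlled by $L$, choose a word outside $L$ that the merged automaton would accept. Once these finitely many words have been presented, any restart produces $\mathcal B$, which is never changed. Hence there are finitely many restarts.

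Let $\mathcal B'$ be the result of the last scan of the first block. From then on the accepted languages only grow, and they remain consistent with all negative words seen. As the presentation is complete, $L(\mathcal B')\subseteq L$. So every merge made in that scan was admissible for $L$. Every merge refused in it was inadmissible for $L$, because $L\subseteq\overline{D_-}$. The two scans thus coincide, and $\mathcal B'=\mathcal B$. $\square$

Consequently, if the first positive block is the sample $D_m$ of Theorem 12, this implementation of OIL converges to $\mathcal U_L$ with probability $1-e^{-\Omega(m)}$, however the rest of the presentation is arranged.

Theorem 11 also tells us which positive words are needed to learn the language.

**Corollary 14.** *Let $D_m$ come from a source for $S\subseteq L$, with control language $L$. If $S$ covers some trim automaton that accepts $L$, the uniform rule outputs an automaton for $L$ with probability $1-e^{-\Omega(m)}$. Otherwise no order of merges does so.*

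**Proof.** If $S$ covers a trim automaton for $L$, the image of that automaton in $\mathcal U_L$ lies in $\mathcal J_L(S)$. Then $L(\mathcal J_L(S))=L$, and Theorem 11 applies. For the second claim, every quotient of $MA(D_m)$ is trim and is covered by $S$. $\square$

For instance, $\{a^4\}$ is not a universal sample for $a^2a^*$ in the sense of [6, Example 14]. Nevertheless, random merging learns this language from many copies of $a^4$. From many copies of $a^5$ it obtains the whole universal automaton.

Example 19 of [6] shows that additional positive words can make a negative sample insufficient for a suitably chosen order. For random merges this happens in the strongest possible form.

**Corollary 15.** *Suppose that every letter of $A$ occurs in words of $L$ arbitrarily far from both ends. Fix a finite set $D_-\subseteq\overline L$, let $K=\overline{D_-}$, and let $D_m$ come from a source for $L$. With probability $1-e^{-\Omega(m)}$ the uniform rule outputs $\mathcal U_K$, which accepts every word outside $D_-$.*

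**Proof.** Let $d$ exceed the length of every word of $D_-$. A word of length at least $d$ belongs to every residual of $K$, and its own residual is $A^*$. By Theorem 1, it belongs to the right and the left language of every state of $\mathcal U_K$. So a transition labeled $a$ is covered by any $uav\in L$ with $|u|,|v|\ge d$, and a mark is covered by any word of $L$ of length at least $d$. Thus $L$ covers $\mathcal U_K$, and Theorem 11 applies. $\square$

### 4.3. Samples without repetitions

Now let the sample list each word of $L\cap A^{\le n}$ once, and let the control language be $L$. For a nonempty regular language $X$, the *growth rate* $g(X)=\lim_n|X\cap A^{\le n}|^{1/n}$ exists. It equals 1 if $X$ is finite, and otherwise it is the spectral radius of a trim deterministic automaton for $X$ (see [10, Chapter 4] for the counting of paths).

**Definition 16.** A nonempty regular language $L$ is *thick* if $g(L)>1$ and $g(L_q)=g(R_q)=g(L)$ for every state $q$ of $\mathcal U_L$.

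**Example 17.** Let $|A|\ge2$.

- A regular language that contains $A^*z\cup zA^*$ for some word $z$ is thick, because every $R_q$ contains $A^*z$ and every $L_q$ contains $zA^*$. This includes the cofinite languages and the languages $A^*zA^*$.
- A nonempty language recognized by a morphism onto a finite group is thick. Each $L_q$ and $R_q$ contains a fiber of the morphism, and every fiber has growth rate $|A|$.
- The language $L=a(bb^*a)^*$ of the experiment in [6] is thick. Its growth is exponential, and the states of $\mathcal U_L$ are $L$, $b^*L$, $b^+L$ and $\lambda+b^+L$. Each right language contains $L$ or $bL$, and each left language contains $L$ or $Lb$.

**Theorem 18.** *Let $L$ be thick, let $D=L\cap A^{\le n}$, and put $m=|D|$. There is $\varepsilon>0$ such that every rule of bias $m^\varepsilon$ outputs $\mathcal U_L$ with probability tending to one as $n\to\infty$.*

**Proof.** Put $g=g(L)$. A transition $(p,a,q)$ is covered by every word of $uaR_q$, where $u\in L_p$ is fixed. An initial mark on $q$ is covered by every word of $R_q$, and a final mark by every word of $L_q$. So every element is covered by $g^{n-o(n)}$ entries, whereas $m$ and $\|D\|$ are $g^{n+o(n)}$.

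Let $k$ bound the orders of the patterns given by Theorem 8 for $S=K=L$, and take $\varepsilon=1/(2k)$. Apply Proposition 9 with $\ell=n+1$ and $h=m^{1-o(1)}$. Each pattern fails to occur with probability at most $\exp(-m^{1/2-o(1)})$, and Theorem 8 completes the proof. $\square$

Exponential growth alone is not enough. When different parts of a language grow at different rates, there can be a threshold.

**Proposition 19.** *Let $A_0,A_1$ be disjoint alphabets of sizes $s\ge r\ge2$, respectively. Using seven further letters, let*

$$L=d_0A_0^*\,a_0b_0+d_1A_1^*\,(a_1b_0+a_1b_1+a_2b_1).$$

*On the sample $L\cap A^{\le n}$, the probability that the uniform rule outputs $\mathcal U_L$ tends to one if $r^2>s$, and to zero if $r^2<s$.*

**Proof.** The states of $\mathcal U_L$ are $L$, $d_0^{-1}L$, $d_1^{-1}L$, $\{b_0\}$, $\{b_0,b_1\}$, $\{b_1\}$ and $\{\lambda\}$. Words ending in $a_0b_0$ or $a_2b_1$ have unique accepting paths. For $n\ge4$ these paths force every output to contain all elements except possibly five: the three transitions labeled $a_1$, and the two that leave $\{b_0,b_1\}$.

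Suppose that $r^2>s$. Consider three patterns, each consisting of two segments of length two that share their middle state. Their labels are

$$(a_0b_0,\ a_1b_0),\qquad(a_1b_0,\ a_1b_1),\qquad(a_1b_1,\ a_2b_1).$$

The shared state must be mapped to $\{b_0\}$, $\{b_0,b_1\}$ and $\{b_1\}$, respectively. Together these patterns force the five remaining elements. Proposition 9 applies with $k=2$, $h=\Omega(r^n)$, $\ell=n+1$ and $M=O(ns^n)$. The failure probability is at most $3\exp(-\Omega(r^{2n}/(n^2s^n)))$, which tends to zero.

Suppose that $r^2<s$. Call a state a *fork* if both $b_0$ and $b_1$ leave it. Since $\mathcal U_L$ has a fork, it suffices to bound the probability that one appears. Every automaton of the run maps into $\mathcal U_L$, so the penultimate states of the chains are merged only with each other. Until a fork appears, define:

- $X$, the number of states entered by $a_0$;
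- $Y$, the number of other states left by $b_0$;
- $Z$, the number of states left by $b_1$ and not entered by $a_2$.

Initially $X=W_0$ and $Y=Z=W_1$, where $W_i=|A_i^{\le n-3}|$. At all times $X\ge1$ and $Z\le W_1$. The first fork can arise only from a merge of type $YZ$. All merges of types $XX$ and $XY$ are admissible, because some homomorphism into $\mathcal U_L$ sends all these states to $\{b_0\}$.

Let $\Phi=2W_1Y/X$ until a fork appears, and let $\Phi=1$ afterwards. We add up the changes of $\Phi$ over all admissible ordered pairs. The $X(X-1)$ pairs of type $XX$ contribute at most $2W_1Y$. The $2XY$ pairs of type $XY$ contribute $-4W_1Y$. The pairs of type $YZ$ contribute at most $2YZ\le2W_1Y$. No other pair increases $\Phi$.

The total is at most zero, so $\Phi$ is a nonnegative supermartingale under the uniform rule. The probability of a fork is at most the initial value $2W_1^2/W_0=O((r^2/s)^n)$. $\square$

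### 4.4. Other ways of choosing the merges

We return to a source for $L$, with control language $L$. By Theorem 12, a heuristic needs a polynomially large bias to avoid the universal automaton. For the minimal deterministic automaton we can locate the threshold. Recall that $L$ is *zero-reversible* if its distinct residuals are disjoint [1]. In that case $\mathcal U_L$ is itself the minimal trim deterministic automaton.

**Proposition 20.** *Consider rules of bias $\Gamma_m$ on the samples $D_m$.*

1. *If $\Gamma_m/m\to0$ and $L$ is not zero-reversible, then for every such rule the probability of obtaining a deterministic automaton for $L$ tends to zero.*
2. *If $\Gamma_m/m\to\infty$, and $\mathcal A$ is any trim automaton that accepts $L$ and is irreducible in $L$, then some such rule outputs $\mathcal A$ with probability tending to one.*

**Proof.** (1) Choose $uv,u'v\in L$ with $u^{-1}L\ne u'^{-1}L$. Join their chains at the states reached by $u$ and $u'$. The result is trim and accepts $\{uv,u'v\}$, so by Theorem 1 it is a pattern of order two. Its segments are carried by $uv$ and $u'v$. By Corollary 10 it occurs in the output with probability at least $1-\exp(-cm/\Gamma_m)$. It cannot occur in a deterministic automaton for $L$, where $u$ and $u'$ reach different states.

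(2) Let $\mathcal A$ have $N$ states. For large $m$ we can choose an accepting path in $\mathcal A$ for each entry so that every element is used. This maps $MA(D_m)$ onto $\mathcal A$. Give weight $\Gamma_m$ to the pairs whose states have the same image, and weight 1 to the other admissible pairs. As long as only pairs of the first kind have been merged, all pairs of that kind are admissible.

When $j>N$ states remain, there are at least $j^2/N-j\ge j^2/(N(N+1))$ pairs of the first kind, by the Cauchy–Schwarz inequality. Another pair is thus chosen with probability at most $N(N+1)/\Gamma_m$. There are $O(m)$ steps, so with probability tending to one this never happens. The run then reaches $\mathcal A$ and stops. $\square$

Part (2) applies in particular to the minimal trim deterministic automaton and to every nondeterministic automaton with the fewest states.

The implementation in [6, Section 4.1] is not a rule of small bias. It numbers the states at random and merges according to that numbering. We formalize it as the *enumeration rule*, which tries the pairs $(i,j)$ with $i<j$ in lexicographic order. The arguments below also apply if the pairs are sorted by $j$ first.

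**Proposition 21.** *If the enumeration rule outputs a fixed automaton $\mathcal A$ with probability tending to one, then $\mathcal A$ has as many states as $\mathcal U_L$.*

**Proof.** Fix a state $q$ of $\mathcal U_L$, and write $E_q\times G_q=\{(u_1,v_1),\dots,(u_t,v_t)\}$, with $E_q,G_q$ as in Proposition 6. Each word $u_iv_i$ belongs to $L$, so it occurs $\Omega(m)$ times, while $\|D_m\|=O(m)$. Hence the following event has probability bounded away from zero: for each $i\le t$, state number $i$ is the state reached by $u_i$ in a chain for $u_iv_i$, and these $t$ chains are distinct.

On this event the first $t$ states are merged, because $E_qG_q\subseteq L$. It follows that $\mathcal A$ has a state whose left language contains $E_q$ and whose right language contains $G_q$. By (1), an embedding of $\mathcal A$ in $\mathcal U_L$ sends this state to $q$. As $q$ was arbitrary, the embedding is onto the set of states. $\square$

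**Example 22.** Let $L=\{a_ib_j:1\le i,j\le n,\ i\ne j\}$ with $n\ge4$. Its minimal trim deterministic automaton has $n+2$ states. Its universal automaton has $2^n$ states: $L$, $\{\lambda\}$, and the sets $q_P=\{b_j:j\in P\}$ for nonempty proper subsets $P$ of $\{1,\dots,n\}$.

For each $P$, choose at most $n-1$ words $a_ib_j$ with $i\notin P$ and $j\in P$, in which all these letters appear. Joining their chains at the middle gives a pattern that forces all transitions at $q_P$. Let the sample contain $3nh$ copies of each word of $L$, where $h=(297n^3)^{n-1}$. Proposition 9, with $\ell=3$ and $M\le9n^3h$, shows that the uniform rule outputs $\mathcal U_L$ with probability at least $1-2^ne^{-99n^3}$. So $2^{O(n\log n)}$ examples suffice to produce all $2^n$ states.

Under the enumeration rule, only the lowest-numbered middle state among the chains of a given word can survive. Each later one can be merged with the state that contains it, without changing the language. The output therefore has at most $n(n-1)+2<2^n$ states. By Proposition 21, this rule does not concentrate on any single automaton.

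## 5. Conclusions

In [6] the universal automaton serves to bound the hypotheses in a proof of convergence. We have shown that it is also the automaton that uniformly random merging computes from a large sample. Every element of it is forced by a small tree, each such tree is assembled early in the run, and no later merge can remove it.

This affects the design of inference algorithms. Random merging generalizes as far as the positive words and the control language allow, but it gives the largest irreducible description. Neither parallel runs nor moderate heuristic preferences change the limit. Small automata require a strongly structured choice of merges.

Our results are asymptotic, and their constants depend on the language and the source and may be very large. We have not determined the distribution of the output automaton when the source does not cover the universal automaton, nor the distribution under the enumeration rule. It also remains to characterize the languages for which the conclusion of Theorem 18 holds.
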